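# A Convergent Feasible Descent Method for the Unsmoothed Discrete Euler's Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence theorems for Euler's elastica model in image processing concern smoothed or penalized problems. We give a block descent method for the discrete model of He, Wang and Chen that uses neither smoothing nor a penalty. Its subproblems are explicit projections and strongly convex quadratic programs, which we assume are solved exactly. The method has a rational parameter $\nu\in(0,1]$. For all data and every feasible starting point, the iterates are feasible, their energies do not increase, and the whole sequence converges at a polynomial rate to a Bouligand stationary point of the model. No constraint qualification or bound on multipliers is needed. A scaled stationarity residual falls below $\delta$ within $O(\delta^{-2-\nu})$ iterations, with an explicit constant. We also exhibit denoising problems for which the stationarity conditions of the penalty relaxation method fail at every global minimizer.

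**Key words.** Euler's elastica model, Bouligand stationarity, block descent, convergence of iterates, complexity

**AMS subject classifications.** 68U10, 90C26, 94A08

## 1. Introduction.

We study the minimization of Euler's elastica energy

$$\int_\Omega \Big(a+b\Big|\nabla\cdot\frac{\nabla u}{|\nabla u|}\Big|^2\Big)|\nabla u|\,dxdy+\frac\lambda2\int_\Omega(\mathcal Ku-u_0)^2dxdy. \tag{1.1}$$

Here $a,b,\lambda>0$, $u_0$ is the observed image and $\mathcal K$ is a linear operator. The first integral measures the length and curvature of the level lines of $u$. The main difficulty is that the normal $\nabla u/|\nabla u|$ is undefined where the image is flat and unstable where it is nearly flat.

Numerical methods for (1.1) include PDE schemes [16], augmented Lagrangian methods [19], operator splitting [4] and a recent nonlocal reformulation for binary images [17]. He, Wang and Chen [8] treat the normal as a constrained variable, which gives problem (2.1) below. They smooth this problem with a parameter $\epsilon$ and penalize it with a parameter $\sigma$. Their main theorem [8, Theorem 4.4] states that accumulation points of a block coordinate descent method are stationary for the penalty problem with fixed $\epsilon$ and $\sigma$. The passage back to (2.1) requires multipliers that stay bounded as $\epsilon\downarrow0$ [8, Theorem 3.5]. Later, Liu et al. [12] proved convergence of a whole sequence of iterates for a bilinear reformulation with a fixed quadratic penalty. Su et al. [18] extended that approach to a related model, again after penalization. We know of no earlier convergence theorem for (2.1) itself that holds for all data.

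General results on Bouligand stationarity (B-stationarity) do not fill this gap. Projected gradient descent accumulates at B-stationary points of smooth objectives [14], but here it would require projections onto the nonconvex feasible set of (2.1). The method of Olikier, Gallivan and Absil [13] assumes that tangent cones vary continuously along strata, and its conclusion concerns accumulation points.

Our contributions are the following.

- We characterize the B-stationary points of (2.1) by a multiplier system that every local minimizer satisfies. The system in [8] lacks this property. For denoising on grids with even side lengths, almost every $\mathbf u_0$ and all large $\lambda$, it fails at every global minimizer. The multipliers of the smoothing relaxation then grow at least like $\epsilon^{-1/2}$ along any family converging to such a minimizer.
- We give a feasible descent method with exactly solved convex subproblems. For $\nu>0$, its whole sequence converges to a B-stationary point of (2.1), for arbitrary data and any feasible starting point. We also prove rates for the energies and the iterates, with constants depending on the instance.
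- We bound explicitly the number of iterations needed to make a scaled residual small. The same iterate certifies approximate stationarity of all sufficiently close feasible points, including those with larger flat regions.

Several ingredients have precedents. Projection onto nearby lower strata comes from [13], and enlarged active sets are used to reach B-stationarity in [15]. Our local norm is of affine scaling type [2, 5], and the acceptance test is modeled on Ekeland's principle [7]. The finite length argument follows the Łojasiewicz approach [1, 10], with an inequality that we prove for our residual.

Section 2 recalls the discrete model and its relaxations. Section 3 studies their optimality conditions. Section 4 contains the algorithm and the main result, Theorem 4.5.

## 2. Discretization and relaxation.

We use the discretization of [8] on a periodic $n_1\times n_2$ grid with unit mesh, where $n_1,n_2\ge2$ and $m=n_1n_2$. The image is $\mathbf u\in\mathbb R^m$ and the normal field is $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)\in(\mathbb R^2)^m$. At pixel $i$, $D_i\mathbf u\in\mathbb R^2$ is the forward difference gradient and $\mathbf d_i^T\mathbf w$ is the forward difference divergence.

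Let $\mathbb B$ be the closed unit disk and $f(\mathbf u)=\frac\lambda2\|K\mathbf u-\mathbf u_0\|^2$, where $K\in\mathbb R^{n\times m}$. With $x=(\mathbf u,\mathbf w)$, the discrete model [8, (2.3)] is

$$\min_{x\in\mathcal A}\ \Phi(x)=\sum_{i=1}^m\big(a+b(\mathbf d_i^T\mathbf w)^2\big)\|D_i\mathbf u\|+f(\mathbf u), \tag{2.1}$$

$$\mathcal A=\{x:\ \mathbf w_i\in\mathbb B,\ \ \mathbf w_i^TD_i\mathbf u=\|D_i\mathbf u\|,\ \ i=1,\dots,m\}.$$

Thus $\mathbf w_i=D_i\mathbf u/\|D_i\mathbf u\|$ if $D_i\mathbf u\ne0$, and $\mathbf w_i$ is free in $\mathbb B$ otherwise. For $\mathbf u\in\mathbb R^m$ and $\mathbf w\in\mathbb B^m$, let $\Lambda(\mathbf u,\mathbf w)\in\mathcal A$ be the point obtained by resetting $\mathbf w_i$ to $D_i\mathbf u/\|D_i\mathbf u\|$ wherever $D_i\mathbf u\neq0$.

Let $\Phi_\epsilon$ be $\Phi$ with $\|D_i\mathbf u\|$ replaced by $\|D_i\mathbf u\|_\epsilon=(\|D_i\mathbf u\|^2+\epsilon^2)^{1/2}$, and put $\varphi_i^\epsilon=\|D_i\mathbf u\|_\epsilon-\mathbf w_i^TD_i\mathbf u-2\epsilon$. The smoothing relaxation and the penalty problem of [8] are

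$$\min\{\Phi_\epsilon(x):\ \varphi_i^\epsilon(x)\le0,\ \|\mathbf w_i\|^2\le1\ \text{ for all } i\}, \tag{2.2}$$

$$\min\Big\{\Phi_\epsilon(x)+\sigma\sum_i(\varphi_i^\epsilon(x))_+:\ \|\mathbf w_i\|^2\le1\ \text{ for all } i\Big\}. \tag{2.3}$$

We shall use the following elementary bounds without comment:

$$\sum_i\|D_i\mathbf h\|^2\le8\|\mathbf h\|^2,\qquad \|D_i\mathbf h\|\le2\|\mathbf h\|,\qquad \sum_i(\mathbf d_i^T\mathbf z)^2\le8\|\mathbf z\|^2,$$

and $|\mathbf d_i^T\mathbf w|\le4$ for $\mathbf w\in\mathbb B^m$.

For $x\in\mathcal A$ we write

$$q_i=\|D_i\mathbf u\|,\qquad c_i=a+b(\mathbf d_i^T\mathbf w)^2,\qquad P_i=I-\mathbf w_i\mathbf w_i^T,\qquad L=\{i:q_i=0\},$$

$$\mathbf g=(\mathbf g_1,\dots,\mathbf g_m)=\nabla_{\mathbf w}\Phi(x)=2b\sum_iq_i(\mathbf d_i^T\mathbf w)\mathbf d_i.$$

The pixels in $L$ are called flat. Bars, hats and superscripts on $x$ carry over to all associated quantities. Each coordinate of $\mathbf w$ enters exactly two divergences, so for $x,\bar x\in\mathcal A$,

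$$c_i\le a+16b,\qquad |c_i-\bar c_i|\le8b|\mathbf d_i^T(\mathbf w-\bar{\mathbf w})|,\qquad \|\mathbf g_i\|\le24b\max_lq_l. \tag{2.4}$$

## 3. Stationary points of problems (2.1), (2.2) and (2.3).

We first derive optimality conditions for (2.1) and then compare them with those of [8].

### 3.1. Optimality conditions.

A point $x\in\mathcal A$ is *B-stationary* for (2.1) if

$$\liminf_{y\to x,\ y\in\mathcal A\setminus\{x\}}\frac{\Phi(y)-\Phi(x)}{\|y-x\|}\ge0.$$

Every local minimizer is B-stationary. We now construct a residual for this property.

For $0\le\rho<1$, define

$$S_\rho(\mathbf w_i)=\{\mathbf p\in\mathbb R^2:\ 2\mathbf w_i^T\mathbf p\ge(1+\|\mathbf w_i\|^2-\rho^2)\|\mathbf p\|\}.$$

This set consists of $0$ and all $\mathbf p\ne0$ such that $\mathbf p/\|\mathbf p\|$ is within distance $\rho$ of $\mathbf w_i$. It is a closed convex cone in the plane, hence polyhedral. In particular, $S_0(\mathbf w_i)$ equals $\mathbb R_+\mathbf w_i$ if $\|\mathbf w_i\|=1$, and $\{0\}$ otherwise. Set

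$$\mathcal C(x)=\{\mathbf h\in\mathbb R^m:\ D_i\mathbf h\in S_0(\mathbf w_i),\ i\in L\},$$

$$\mathbf v=\nabla f(\mathbf u)+\sum_{i=1}^mc_iD_i^T\mathbf w_i+\sum_{i\notin L}\frac{D_i^TP_i\mathbf g_i}{q_i}.$$

For $i\notin L$, let $s_i(\mathbf h)=\mathbf w_i^TD_i\mathbf h/q_i$ and $\mathbf t_i(\mathbf h)=P_iD_i\mathbf h/q_i$. These are the first order relative change of $q_i$ and the first order change of $\mathbf w_i$. For $0<\beta\le1$, put

$$\|\mathbf h\|_{x,\beta}^2=\|\mathbf h\|^2+\sum_{i\notin L}\big(\|\mathbf t_i(\mathbf h)\|^2+\beta^2s_i(\mathbf h)^2\big),$$

$$\chi_\beta(x)=\max\{-\mathbf v^T\mathbf h:\ \mathbf h\in\mathcal C(x),\ \|\mathbf h\|_{x,\beta}\le1\}.$$

Note that $\chi_1\le\chi_\beta$ and $\|\mathbf h\|_{x,1}^2=\|\mathbf h\|^2+\sum_{i\notin L}\|D_i\mathbf h\|^2/q_i^2$.

For the free normals we use the usual proximal gradient gap (cf. [9]). Given $\ell>0$, let

$$\Theta(x)=\max_{\mathbf n_i\in\mathbb B,\ i\in L}\ \sum_{i\in L}\Big(-\mathbf g_i^T(\mathbf n_i-\mathbf w_i)-\frac\ell2\|\mathbf n_i-\mathbf w_i\|^2\Big). \tag{3.1}$$

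The residual is

$$\operatorname{Res}(x)=\max\big\{\chi_1(x),\ \sqrt{2\ell\,\Theta(x)}\big\}.$$

**Lemma 3.1.** *For $x\in\mathcal A$, the following are equivalent.*

(a) *$x$ is B-stationary.*

(b) *$\operatorname{Res}(x)=0$.*

(c) *There are $\zeta_i\in\mathbb R^2$ and $\eta_i\in\mathbb R$, $i\in L$, such that*

$$\nabla f(\mathbf u)+\sum_{i\notin L}D_i^T\Big(c_i\mathbf w_i+\frac{P_i\mathbf g_i}{q_i}\Big)+\sum_{i\in L}D_i^T\zeta_i=0, \tag{3.2}$$

$$\mathbf w_i^T\zeta_i\le c_i\quad\text{for } i\in L\text{ with }\|\mathbf w_i\|=1, \tag{3.3}$$

$$\mathbf g_i+2\eta_i\mathbf w_i=0,\quad\min\{\eta_i,1-\|\mathbf w_i\|^2\}=0\quad\text{for }i\in L. \tag{3.4}$$

*Proof.* Suppose that $x^k\in\mathcal A$, $\alpha_k\downarrow0$ and $(x^k-x)/\alpha_k\to(\mathbf h,\mathbf z)$. For $i\notin L$, differentiation gives $\mathbf z_i=\mathbf t_i(\mathbf h)$. If $i\in L$ and $D_i\mathbf h\ne0$, then $\mathbf w_i=\lim\mathbf w_i^k=D_i\mathbf h/\|D_i\mathbf h\|$. Hence $\mathbf h\in\mathcal C(x)$, and $(q_i^k-q_i)/\alpha_k\to\mathbf w_i^TD_i\mathbf h$ for every $i$. It follows that

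$$\frac{\Phi(x^k)-\Phi(x)}{\alpha_k}\to\mathbf v^T\mathbf h+\sum_{i\in L}\mathbf g_i^T\mathbf z_i. \tag{3.5}$$

Condition (b) says that $\mathbf v^T\mathbf h\ge0$ on $\mathcal C(x)$ and that $\mathbf g_i^T(\mathbf n-\mathbf w_i)\ge0$ for all $\mathbf n\in\mathbb B$ and $i\in L$. It therefore makes the limit in (3.5) nonnegative. Taking $\alpha_k=\|x^k-x\|$ and passing to subsequences gives (a).

Conversely, assume (a). Moving one $\mathbf w_i$, $i\in L$, towards $\mathbf n\in\mathbb B$ gives $\mathbf g_i^T(\mathbf n-\mathbf w_i)\ge0$. For $\mathbf h\in\mathcal C(x)$, the curve $\Lambda(\mathbf u+\alpha\mathbf h,\mathbf w)$ is smooth for small $\alpha\ge0$ and leaves $\mathbf w_i$, $i\in L$, fixed. So (3.5) gives $\mathbf v^T\mathbf h\ge0$, and (b) holds.

Finally, (3.4) is equivalent to $\Theta(x)=0$. By Farkas' lemma, $\chi_1(x)=0$ if and only if $\mathbf v=\sum_{i\in L}D_i^T\mu_i$ with each $\mu_i$ in the dual cone of $S_0(\mathbf w_i)$. With $\zeta_i=c_i\mathbf w_i-\mu_i$, this is (3.2)–(3.3). ∎

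### 3.2. Relationships with (2.2) and (2.3).

The stationarity systems in [8] for (2.1), (2.2) and (2.3) each contain, at every nonflat pixel, an equation

$$\nabla_{\mathbf w_i}\Phi_\epsilon(x)-\xi_iD_i\mathbf u+2\eta_i\mathbf w_i=0 \tag{3.6}$$

with scalar multipliers, where $\epsilon=0$ for (2.1); see [8, (3.2), (3.7), (3.14)]. The next result shows that this equation is too restrictive on $\mathcal A$. A similar discrepancy between classical KKT conditions and strong stationarity is known for second-order cone complementarity constraints [20].

**Proposition 3.2.** *Let $n_1,n_2$ be even, $K=I$ and $a,b>0$. For almost every $\mathbf u_0$ there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, every global minimizer $\bar x$ of (2.1) has the following properties.*

(i) *$\bar x$ does not satisfy the conditions [8, (3.1)–(3.4)].*

(ii) *If KKT points of (2.2) converge to $\bar x$ as $\epsilon\downarrow0$, then their multipliers $\xi^\epsilon$ for the constraints $\varphi_i^\epsilon\le0$ satisfy $\liminf\sqrt\epsilon\,\|\xi^\epsilon\|>0$.*

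(iii) *There is a neighborhood of $\bar x$ in which, for all small $\epsilon$ and all $\sigma>0$, no stationary point of (2.3) belongs to $\mathcal A$.*

*Proof.* Write $\times$ for the determinant of two plane vectors. The set $O=\{\mathbf u:D_i\mathbf u\ne0\text{ for all }i\}$ is the complement of finitely many subspaces of codimension two. It is therefore open, connected and of full measure. On $O$, feasibility determines $\mathbf w$, and $H(\mathbf u)=\mathbf g_1\times\mathbf w_1$ is real analytic. We take pixel 1 to be $(0,0)$.

Consider the 2-periodic image with values $0,1,0,2$ at $(0,0),(1,0),(0,1),(1,1)$. Its gradients there are $(1,0),(-1,1),(2,0),(-2,-1)$. The divergences at $(0,0)$ and $(0,-1)$ are $-1-1/\sqrt2$ and $-1-2/\sqrt5$. Thus $\mathbf w_1=(1,0)$, while the second component of $\mathbf g_1$ is
$$2b\big(1/\sqrt2-1-4/\sqrt5\big)\neq0.$$
So $H\not\equiv0$, and $H(\mathbf u_0)\ne0$ for almost every $\mathbf u_0$.

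Fix such a $\mathbf u_0$. The number $R_0=\Phi(\Lambda(\mathbf u_0,0))$ does not depend on $\lambda$, and $\|\bar{\mathbf u}-\mathbf u_0\|^2\le2R_0/\lambda$. Hence $\bar{\mathbf u}\in O$ and $H(\bar{\mathbf u})\ne0$ for all large $\lambda$. Equation (3.6) implies

$$\nabla_{\mathbf w_1}\Phi_\epsilon(x)\times\mathbf w_1=\xi_1\,(D_1\mathbf u\times\mathbf w_1).$$

The left side tends to $H(\bar{\mathbf u})\neq0$ as $(x,\epsilon)\to(\bar x,0)$. The right side vanishes on $\mathcal A$, which proves (i) and (iii). On the feasible set of (2.2),
$$(D_1\mathbf u\times\mathbf w_1)^2\le\|D_1\mathbf u\|^2-(\mathbf w_1^TD_1\mathbf u)^2\le4\epsilon\|D_1\mathbf u\|,$$
which proves (ii). ∎

Part (i) contradicts [8, Lemma 3.1]. The proof of that lemma checks the constant rank condition only at feasible points, whereas it is needed on a full neighborhood. Part (ii) shows that the hypothesis of [8, Theorem 3.5] fails along every family converging to one of these minimizers. We use no result of [8] below.

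**Remark 3.3.** The set of B-stationary points need not be closed. Let $K=I$, let $\mathbf u_0$ be nonconstant, and choose $\mathbf w$ with $(\mathbf u_0,\mathbf w)\in\mathcal A$. Let $\bar{\mathbf u}$ be the constant image with the same mean as $\mathbf u_0$. For $0\le\alpha<1$, the point $(\bar{\mathbf u},\alpha\mathbf w)$ is a local minimizer, since all nearby feasible images are constant. At $\alpha=1$, the direction $\mathbf h=\mathbf u_0-\bar{\mathbf u}$ lies in $\mathcal C(\bar{\mathbf u},\mathbf w)$, and $\mathbf v^T\mathbf h=\Phi(\mathbf u_0,\mathbf w)-\lambda\|\mathbf h\|^2<0$ for large $\lambda$.

Consequently, $\operatorname{Res}(x^k)\to0$ does not imply that the limit is stationary. This is the phenomenon called an apocalypse in [11]. The example also shows that (2.1) has poor local minimizers, so it matters that a method descends from a starting point of the user's choice.

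## 4. Feasible block descent method and convergence analysis.

Fix $x^0\in\mathcal A$ and set

$$\Phi_0=\Phi(x^0),\qquad M=1+\Phi_0/a,\qquad \ell=5+\lambda\|K\|^2+(3a+500b)M. \tag{4.1}$$

If $x\in\mathcal A$ and $\Phi(x)\le\Phi_0$, then $q_i\le M-1$ for all $i$.

### 4.1. Algorithm.

The method uses three maps from $\mathcal A$ to itself.

- **u-subproblem.** For $0\le\rho<1$ and $0<\beta\le1$, let $U_{\rho,\beta}(x)=\Lambda(\mathbf u+\mathbf h,\mathbf w)$, where $\mathbf h$ solves
$$\begin{aligned}\min_{\mathbf h}\quad&\mathbf v^T\mathbf h+\frac{\ell}{2\beta}\|\mathbf h\|_{x,\beta}^2\\ \text{s.t.}\quad&D_i\mathbf h\in S_\rho(\mathbf w_i)\ \ (i\in L),\qquad s_i(\mathbf h)\ge-\tfrac12\ \ (i\notin L).\end{aligned} \tag{4.2}$$
This is a sparse, strongly convex quadratic program with $O(m)$ linear constraints, and $\mathbf h=0$ is feasible.
- **w-subproblem.** $W(x)$ replaces each $\mathbf w_i$, $i\in L$, by the projection of $\mathbf w_i-\mathbf g_i/\ell$ onto $\mathbb B$. These projections are the maximizers in (3.1).
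- **Flattening.** $F_\rho(x)=\Lambda(\Pi\mathbf u,\mathbf w)$, where $\Pi$ is the orthogonal projection onto $\{\mathbf h:D_i\mathbf h=0\text{ whenever }q_i\le\rho\}$. It is computed by averaging $\mathbf u$ over connected groups of pixels.

**Algorithm 1.** Choose a rational $\nu\in[0,1]$. Put $\delta_j=2^{-j}$ and $\beta_j=\delta_j^\nu$, and start in stage $j=1$. For $k\ge0$:

- **STEP 1.** Form the trial points $W(x^k)$, $U_{0,\beta_j}(x^k)$ and
$$W(F_\rho(x^k)),\quad U_{\rho,1}(F_\rho(x^k)),\qquad\rho=2^{-1},2^{-2},\dots,2^{-2j}.$$
- **STEP 2.** If some trial point $y$ satisfies
$$\Phi(y)+\delta_j\|y-x^k\|+\beta_j\delta_j^2/\ell\le\Phi(x^k), \tag{4.3}$$
let $x^{k+1}$ be any such point.
- **STEP 3.** Otherwise stage $j$ ends. Set $x^{k+1}=x^k$ and $k_j=k+1$, and increase $j$ by one.

An iteration in stage $j$ requires at most $2j+1$ quadratic programs. Flattening frees the normals at nearly flat pixels. The cones $S_\rho$ admit edges that would otherwise become available only in the limit, as in Remark 3.3.

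### 4.2. Convergence analysis.

The first lemma gives descent estimates whose constants do not depend on the smallest nonzero $q_i$.

**Lemma 4.1.** *Let $x\in\mathcal A$ and $\max_iq_i\le M$.*

(i) *For $y=W(x)$, we have $\Phi(y)\le\Phi(x)-\Theta(x)$ and $\frac\ell2\|y-x\|^2\le\Theta(x)$.*

(ii) *Let $\mathbf h$ solve (4.2), let $-\Delta$ be the optimal value, and put $N=\|\mathbf h\|_{x,\beta}$ and $y=U_{\rho,\beta}(x)$. Then*

$$\Phi(y)\le\Phi(x)-\Delta+\ell m\rho,\qquad\Delta\ge\frac{\ell N^2}{2\beta},\qquad\|y-x\|\le2N+\sqrt m\,\rho.$$

*Proof.* The lower bounds on $\Theta$ and $\Delta$ follow from strong convexity, by comparison with the zero step. In (i), write $y-x=(0,\mathbf z)$. Then
$$\Phi(y)-\Phi(x)=\mathbf g^T\mathbf z+b\sum_iq_i(\mathbf d_i^T\mathbf z)^2\le\mathbf g^T\mathbf z+8bM\|\mathbf z\|^2\le-\Theta(x).$$

In (ii), write $y-x=(\mathbf h,\mathbf z)$, $s_i=s_i(\mathbf h)$ and $\mathbf t_i=\mathbf t_i(\mathbf h)$. Mark quantities at $y$ by the superscript $+$. For $i\in L$, the definition of $S_\rho$ gives

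$$\|\mathbf z_i\|\le\rho,\qquad q_i^+-q_i\le\mathbf w_i^TD_i\mathbf h+\rho\|D_i\mathbf h\|.$$

For $i\notin L$, put $\tau_i=\mathbf t_i/(1+s_i)$. Then $\tau_i\perp\mathbf w_i$ and $D_i(\mathbf u+\mathbf h)=q_i(1+s_i)(\mathbf w_i+\tau_i)$. Hence $\mathbf w_i^+$ is the projection of $\mathbf w_i+\tau_i$ onto $\mathbb B$. Since $1+s_i\ge\frac12$, we obtain

$$\|\mathbf z_i\|\le\|\tau_i\|\le2\|\mathbf t_i\|,\qquad q_i^+-q_i\le\mathbf w_i^TD_i\mathbf h+M\|\mathbf t_i\|^2,$$

$$\|\mathbf z_i-\mathbf t_i\|\le\big(\sqrt{1+\|\tau_i\|^2}-1\big)+\|\tau_i-\mathbf t_i\|\le2\|\mathbf t_i\|^2+2|s_i|\|\mathbf t_i\|\le\frac3\beta\big(\|\mathbf t_i\|^2+\beta^2s_i^2\big).$$

In particular, $\|y-x\|^2\le4N^2+m\rho^2$. We now use the identity

$$\begin{aligned}\Phi(y)-\Phi(x)={}&\nabla f(\mathbf u)^T\mathbf h+\frac\lambda2\|K\mathbf h\|^2+\sum_ic_i(q_i^+-q_i)+\mathbf g^T\mathbf z\\&+b\sum_iq_i(\mathbf d_i^T\mathbf z)^2+\sum_i(c_i^+-c_i)(q_i^+-q_i).\end{aligned}$$

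By (2.4) and $\rho\sum_i\|D_i\mathbf h\|\le\|\mathbf h\|^2+2m\rho^2$,

$$\sum_ic_i(q_i^+-q_i)\le\sum_ic_i\mathbf w_i^TD_i\mathbf h+(a+16b)(MN^2+2m\rho^2),$$

$$\mathbf g^T\mathbf z\le\sum_{i\notin L}\mathbf g_i^T\mathbf t_i+24bM(3N^2/\beta+m\rho).$$

The second line of the identity is at most
$$8bM\|\mathbf z\|^2+64b\|\mathbf z\|\|\mathbf h\|\le40bM(4N^2+m\rho^2).$$
The terms linear in $\mathbf h$ add up to $\mathbf v^T\mathbf h$. Therefore

$$\Phi(y)-\Phi(x)\le\mathbf v^T\mathbf h+\Big(\frac\lambda2\|K\|^2+(a+248b)M\Big)\frac{N^2}\beta+(2a+96b)Mm\rho,$$

which is at most $-\Delta+\ell m\rho$ by (4.1). ∎

In the next two lemmas, $x=x^{k_j}$ is the point at which a stage ends, $\delta=\delta_j\le\frac12$ and $\beta=\beta_j$. Thus $\Phi(x)\le\Phi_0$, and all trial points formed from $x$ in stage $j$ violate (4.3).

**Lemma 4.2.** *We have $\chi_\beta(x)\le5\delta$ and $\sqrt{2\ell\,\Theta(x)}\le5\delta$.*

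*Proof.* Put $R=\sqrt{2\ell\,\Theta(x)}$. Lemma 4.1(i) and the rejection of $W(x)$ give $R^2<2\delta R+2\delta^2$, so $R<3\delta$.

Let $\mathbf h$ solve (4.2) with $\rho=0$, and put $A=\ell\|\mathbf h\|_{x,\beta}/\beta$. Lemma 4.1(ii) and the rejection of $U_{0,\beta}(x)$ give $A^2<4\delta A+2\delta^2$, so $A<5\delta$. Hence $|s_i(\mathbf h)|\le A/\ell<\frac12$, and the constraints at nonflat pixels are inactive.

Since $\mathcal C(x)$ is a convex cone, $\mathbf h+\alpha\tilde{\mathbf h}$ is feasible for (4.2) whenever $\tilde{\mathbf h}\in\mathcal C(x)$ and $\alpha>0$ is small. Optimality of $\mathbf h$ and the Cauchy–Schwarz inequality give $-\mathbf v^T\tilde{\mathbf h}\le A\|\tilde{\mathbf h}\|_{x,\beta}$. ∎

The next lemma excludes the behavior in Remark 3.3. For $\bar x\in\mathcal A$, let
$$\gamma(\bar x)=\min\big(\{1\}\cup\{\bar q_i:i\notin\bar L\}\big)>0.$$

**Lemma 4.3.** *If $\bar x\in\mathcal A$ and $\omega:=m(\|x-\bar x\|+\delta^2)/\gamma(\bar x)\le\frac18$, then $\operatorname{Res}(\bar x)\le15\ell\sqrt\omega$.*

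*Proof.* Put $\gamma=\gamma(\bar x)$, $r=\|x-\bar x\|+\delta^2$ and $e=r/\gamma=\omega/m$. Since $m\ge4$,
$$\delta^2\le r\le e\le\tfrac1{32},\qquad 4e\le2\sqrt m\,e\le\omega.$$
The list in Step 1 contains a value $\rho\in[2r,4r)$. Let $\hat x=F_\rho(x)$.

*Step 1: $\hat x$ and $\bar x$ have the same flat pixels.* We have $q_i\le2r\le\rho$ for $i\in\bar L$, and $q_i\ge\gamma-2r>\rho$ for $i\notin\bar L$. So $\Pi$ projects onto $\bigcap_{i\in\bar L}\ker D_i$, which contains $\bar{\mathbf u}$. Both $\|\hat{\mathbf u}-\bar{\mathbf u}\|$ and $\|\hat{\mathbf u}-\mathbf u\|$ are therefore at most $\|\mathbf u-\bar{\mathbf u}\|\le r$.

It follows that $\hat q_i\ge\frac34\bar q_i$ for $i\notin\bar L$. Thus $\hat L=\bar L$, and $\hat{\mathbf w}_i=\mathbf w_i$ on this set. Also $\hat q_i,\bar q_i\le q_i+2r\le M$ for all $i$. For $i\notin\bar L$ we have $\|\hat{\mathbf w}_i-\bar{\mathbf w}_i\|\le2\|D_i(\hat{\mathbf u}-\bar{\mathbf u})\|/\gamma$. Consequently,

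$$\|\hat x-\bar x\|\le r+2\sqrt8\,e\le7e,\qquad\|\hat x-x\|\le8e. \tag{4.4}$$

*Step 2: perturbation estimates.* We have $\|\nabla f(\mathbf u)\|\le\frac\lambda2\|K\|^2+f(\mathbf u)$ and $f(\mathbf u)\le aM$. Together with (2.4) and (4.4), this gives

$$\begin{aligned}\Phi(\hat x)-\Phi(x)&=f(\hat{\mathbf u})-f(\mathbf u)+\sum_i\hat c_i(\hat q_i-q_i)+\sum_i(\hat c_i-c_i)q_i\\&\le(\lambda\|K\|^2+aM)e+\sqrt{8m}\,(a+16b+64bM)e\\&\le2\ell\sqrt m\,e\le\ell\omega.\end{aligned} \tag{4.5}$$

The formula for $\mathbf g$ gives

$$\|\hat{\mathbf g}-\bar{\mathbf g}\|\le64b\|\hat{\mathbf u}-\bar{\mathbf u}\|+16bM\|\hat{\mathbf w}-\bar{\mathbf w}\|\le176bMe. \tag{4.6}$$

Let $\|\mathbf h\|_{\bar x,1}\le1$. We estimate $|(\hat{\mathbf v}-\bar{\mathbf v})^T\mathbf h|$ using the three terms in the definition of $\mathbf v$. The first contributes at most $\lambda\|K\|^2e$. The second contributes at most
$$\sqrt8\,(8\sqrt8\,b+a+16b)\,7e\le(20a+765b)e.$$
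The third contributes at most the Euclidean norm of the vector with blocks

$$\frac{\bar q_i}{\hat q_i}\hat P_i\hat{\mathbf g}_i-\bar P_i\bar{\mathbf g}_i=\Big(\frac{\bar q_i}{\hat q_i}-1\Big)\hat P_i\hat{\mathbf g}_i+(\hat P_i-\bar P_i)\hat{\mathbf g}_i+\bar P_i(\hat{\mathbf g}_i-\bar{\mathbf g}_i),\qquad i\notin\bar L.$$

Here $|\bar q_i/\hat q_i-1|\le\frac4{3\gamma}\|D_i(\hat{\mathbf u}-\bar{\mathbf u})\|$ and $\|\hat P_i-\bar P_i\|\le2\|\hat{\mathbf w}_i-\bar{\mathbf w}_i\|$. So this norm is at most $24bM(4e+14e)+176bMe=608bMe$. In total,

$$|(\hat{\mathbf v}-\bar{\mathbf v})^T\mathbf h|\le7\ell e\le2\ell\omega. \tag{4.7}$$

Both trial points $y$ formed from $\hat x$ were rejected. By (4.4) and (4.5), they satisfy

$$\Phi(\hat x)-\Phi(y)-\delta\|y-\hat x\|\le\ell\omega+8\delta e+\delta^2/\ell\le2\ell\omega. \tag{4.8}$$

*Step 3: the residual in $\mathbf w$.* For $y=W(\hat x)$, Lemma 4.1(i) gives
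$$\delta\|y-\hat x\|\le\frac\ell4\|y-\hat x\|^2+\frac{\delta^2}\ell\le\frac12\Theta(\hat x)+\omega.$$
Then (4.8) yields $\Theta(\hat x)\le5\ell\omega$.

For fixed $(\mathbf n_i)$, consider the sum in (3.1) as a function of $(\mathbf g_i,\mathbf w_i)_{i\in\bar L}$ on the convex set where $\|\mathbf g_i\|\le24bM$ and $\mathbf w_i\in\mathbb B$. It is $2\sqrt m$-Lipschitz in the first group of variables and $3\ell\sqrt m$-Lipschitz in the second. Using (4.6) and $\hat{\mathbf w}_i=\mathbf w_i$ on $\bar L$, we get

$$\Theta(\bar x)\le\Theta(\hat x)+(352bM+3\ell)\sqrt m\,e\le7\ell\omega.$$

Thus $\sqrt{2\ell\,\Theta(\bar x)}\le4\ell\sqrt\omega$.

*Step 4: the residual in $\mathbf u$.* Apply Lemma 4.1(ii) to $y=U_{\rho,1}(\hat x)$. Since $m\rho\le4\omega$, we have $\Phi(\hat x)-\Phi(y)\ge\Delta-4\ell\omega$ and

$$\delta\|y-\hat x\|\le\frac\ell4N^2+\frac{4\delta^2}\ell+\delta\sqrt m\,\rho\le\frac\Delta2+2\omega.$$

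So (4.8) yields $\Delta\le13\ell\omega$.

Let $\bar{\mathbf h}$ attain the maximum defining $\chi_1(\bar x)$. For $i\in\bar L$, either $D_i\bar{\mathbf h}=0$, or $\bar{\mathbf w}_i$ is a unit vector and $D_i\bar{\mathbf h}$ is a positive multiple of it. Since $\|\bar{\mathbf w}_i-\hat{\mathbf w}_i\|\le\rho$, in both cases $D_i\bar{\mathbf h}\in S_\rho(\hat{\mathbf w}_i)$. Moreover, $\|\bar{\mathbf h}\|_{\hat x,1}\le\frac43$ and $\frac43\sqrt\omega<\frac12$. Hence $\sqrt\omega\,\bar{\mathbf h}$ is feasible for (4.2) at $\hat x$. By (4.7),

$$-13\ell\omega\le-\Delta\le-\sqrt\omega\,\big(\chi_1(\bar x)-2\ell\omega\big)+\ell\omega.$$

Therefore $\chi_1(\bar x)\le14\ell\sqrt\omega+2\ell\omega\le15\ell\sqrt\omega$. ∎

The scaled residual does not bound the Euclidean norm of a subgradient uniformly, so the usual Łojasiewicz inequality does not apply directly. We prove a substitute. Besides the Tarski–Seidenberg theorem, we use three standard facts [3, 6].

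- (S1) A semialgebraic family of nonempty sets has a semialgebraic selection.
- (S2) A bounded semialgebraic function of $\delta>0$ equals, for small $\delta$, a convergent power series in $\delta^{1/p}$ for some integer $p\ge1$.
- (S3) Over a sufficiently small interval $(0,\bar\delta)$, a bounded semialgebraic subset of the plane is a finite union of graphs of bounded continuous semialgebraic functions and open bands between such graphs.

**Lemma 4.4.** *Let $X\subset\mathcal A$ be compact and semialgebraic, let $\nu\in(0,1]$ be rational, and put*

$$Z_\delta=\{x\in X:\ \chi_{\delta^\nu}(x)\le5\delta,\ \ \sqrt{2\ell\,\Theta(x)}\le5\delta\},\qquad0<\delta\le1.$$

*There are a finite set $V\subset\mathbb R$ and constants $C,\theta>0$ such that $\operatorname{dist}(\Phi(x),V)\le C\delta^{1+\theta}$ for all small $\delta$ and all $x\in Z_\delta$.*

*Proof.* There are finitely many possible sets $L$, and for each of them the conditions defining $Z_\delta$ are semialgebraic in $(\delta,x)$. Hence $Y=\{(\delta,\Phi(x)):0<\delta\le1,\ x\in Z_\delta\}$ is bounded and semialgebraic. We claim that every semialgebraic function $\phi$ whose graph lies in $Y$ for small $\delta>0$ satisfies

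$$\phi(\delta)=\phi(0+)+O(\delta^{1+\theta})\quad\text{for some }\theta>0. \tag{4.9}$$

By (S1), there is a semialgebraic curve $x(\delta)\in Z_\delta$ with $\Phi(x(\delta))=\phi(\delta)$. By (S2), its coordinates and the functions $q_i(\delta)$ are power series in a common $\delta^{1/p}$. So $L$ is constant for small $\delta$. With primes denoting derivatives in $\delta$,

$$\|x'\|+\|\mathbf g'\|=O(\delta^{1/p-1}),\qquad q_i'/q_i=O(\delta^{-1})\quad(i\notin L).$$

Put $\theta=\min\{\nu,1/p\}$. For $i\in L$ we have $D_i\mathbf u'=0$, so $\pm\mathbf u'\in\mathcal C(x)$. For $i\notin L$ we have $\mathbf t_i(\mathbf u')=\mathbf w_i'$ and $s_i(\mathbf u')=q_i'/q_i$. Thus

$$\phi'=\mathbf v^T\mathbf u'+\sum_{i\in L}\mathbf g_i^T\mathbf w_i',\qquad|\mathbf v^T\mathbf u'|\le5\delta\|\mathbf u'\|_{x,\delta^\nu}=O(\delta^\theta).$$

Write $W(x)-x=(0,\mathbf z)$. Lemma 4.1(i), whose bound on $\|W(x)-x\|$ uses only strong convexity, gives $\|\mathbf z\|\le5\delta/\ell$. The maximizer in (3.1) is unique, so Danskin's theorem yields

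$$\frac{d}{d\delta}\Theta(x(\delta))=\sum_{i\in L}\big(\mathbf g_i^T\mathbf w_i'+(\ell\mathbf w_i'-\mathbf g_i')^T\mathbf z_i\big)=\sum_{i\in L}\mathbf g_i^T\mathbf w_i'+O(\delta^\theta).$$

Hence $\phi(\delta)-\Theta(x(\delta))$ has derivative $O(\delta^\theta)$. Integrating from $0$ and using $\Theta(x(\delta))=O(\delta^2)$ proves (4.9).

Now decompose $Y$ by (S3). Each graph satisfies (4.9). For a band between $\phi_1<\phi_2$, the claim applies to $(2\phi_1+\phi_2)/3$ and $(\phi_1+2\phi_2)/3$. Taking linear combinations gives (4.9) for $\phi_1$ and $\phi_2$.

Moreover, $\phi_1(0+)=\phi_2(0+)$. Otherwise, for a constant $c$ strictly between these limits, the function $c+\delta$ would lie in the band and violate (4.9). Let $V$ consist of the limits at $0$ of the finitely many graphs and bands, and take the smallest of their exponents. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $a,b,\lambda>0$, $K$, $\mathbf u_0$ and $x^0\in\mathcal A$ be arbitrary. Let $\{x^k\}$ be generated by Algorithm 1 with rational $\nu\in[0,1]$ and exact subproblem solutions. Then $x^k\in\mathcal A$, the values $\Phi(x^k)$ are nonincreasing, and the following hold.*

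(i) *Every stage ends, and*
$$k_j\le j+\ell\,\Phi_0\,\delta_j^{-2-\nu},\qquad\operatorname{Res}(x^{k_j})\le5\delta_j.$$

(ii) *Every $\bar x\in\mathcal A$ with $\omega=m(\|x^{k_j}-\bar x\|+\delta_j^2)/\gamma(\bar x)\le\frac18$ satisfies $\operatorname{Res}(\bar x)\le15\ell\sqrt\omega$. Every accumulation point of $\{x^{k_j}\}$ is B-stationary for (2.1).*

(iii) *If $\nu>0$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a B-stationary point $x^*$ of (2.1). In particular, $x^*$ satisfies (3.2)–(3.4). Moreover, for some $\theta>0$,*
$$k_j=O(\delta_j^{-1-\nu}),\qquad\Phi(x^k)-\Phi(x^*)=O\big(k^{-\frac{1+\theta}{1+\nu}}\big),\qquad\|x^k-x^*\|=O\big(k^{-\frac{\theta}{1+\nu}}\big).$$
*In (iii), $\theta$ and the implied constants may depend on the instance and the run.*

*Proof.* Feasibility and monotonicity hold by construction. Each accepted step in stages $1,\dots,j$ lowers the nonnegative function $\Phi$ by at least $\delta_j^{2+\nu}/\ell$. Each stage has only one iteration without an accepted step. Together with Lemma 4.2, this proves (i).

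The estimate in (ii) is Lemma 4.3. An accumulation point $\bar x$ of $\{x^{k_j}\}$ lies in the closed set $\mathcal A$, and $\omega\to0$ along a subsequence. So $\operatorname{Res}(\bar x)=0$, and $\bar x$ is B-stationary by Lemma 3.1.

For (iii), we first find a compact semialgebraic set $X\subset\mathcal A$ containing the iterates. Let $\mathbf 1$ be the constant image with value one. If $K\mathbf 1\ne0$, take $X=\{x\in\mathcal A:\Phi(x)\le\Phi_0\}$. This set is bounded because $\Phi$ controls $K\mathbf u$ and all $D_i\mathbf u$. If $K\mathbf 1=0$, then $\mathbf v^T\mathbf 1=0$, so the solution of (4.2) is orthogonal to $\mathbf 1$. Flattening also preserves the mean. In this case we add the condition $\mathbf 1^T\mathbf u=\mathbf 1^T\mathbf u^0$ to the definition of $X$, which makes it compact.

Let $\Phi^*=\lim\Phi(x^k)$. By Lemma 4.2, $x^{k_j}\in Z_{\delta_j}$. Lemma 4.4 shows that $\Phi^*\in V$. Since $V$ is finite, $\Phi^*$ is its nearest element to $\Phi(x^{k_j})$ for all large $j$, and therefore

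$$0\le\Phi(x^{k_j})-\Phi^*\le C\delta_j^{1+\theta}. \tag{4.10}$$

Summing (4.3) over the accepted steps of stage $j+1$ gives

$$\sum_{k=k_j}^{k_{j+1}-1}\|x^{k+1}-x^k\|\le\frac{C\delta_j^{1+\theta}}{\delta_{j+1}}=2C\delta_j^\theta,\qquad k_{j+1}-k_j\le1+\frac{\ell C\delta_j^{1+\theta}}{\delta_{j+1}^{2+\nu}}.$$

The first bound is summable in $j$. So the sequence has finite length and converges to a point $x^*$, with $\|x^k-x^*\|=O(\delta_j^\theta)$ for $k\ge k_j$. By (ii), $x^*$ is B-stationary, and by continuity $\Phi(x^*)=\Phi^*$.

The second bound gives $k_j=O(\delta_j^{-1-\nu})$. Thus $\delta_j=O(k^{-1/(1+\nu)})$ whenever $k_j\le k<k_{j+1}$. Substituting this into (4.10) and into the bound on $\|x^k-x^*\|$ gives the two rates. ∎

**Remark 4.6.** The theorem remains true if finitely many further feasible trial points are offered at each iteration. When $K\mathbf 1=0$, they should first be shifted to have the mean of $\mathbf u^0$. Indeed, the proof uses only that the iterates stay in $X$, that accepted steps satisfy (4.3), and that a stage ends after all the prescribed trials fail. In particular, one may offer $\Lambda(\mathbf u,\mathbf w)$ for any iterate $(\mathbf u,\mathbf w)$ of the penalty relaxation method [8], with any choice of $\epsilon$ and $\sigma$. The combined method has all the guarantees of Theorem 4.5.

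## 5. Conclusion.

Theorem 4.5 strengthens the convergence guarantee of [8] by means of a different algorithm. The limit is feasible and B-stationary for the discrete elastica model itself, the whole sequence converges when $\nu>0$, and the number of iterations needed to reach a given scaled residual is bounded explicitly. These statements hold for all data. Proposition 3.2 shows that the earlier route through bounded multipliers can miss every global minimizer.

B-stationarity is a local first order property of the pair $(\mathbf u,\mathbf w)$, and we do not claim that the limit is a minimizer. The constants in (4.1) are conservative. Inexact subproblem solutions and numerical performance have not been studied here.
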